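# Near-linear pivoting paths for the antichain model of preemptive and non-preemptive RCPSP

Claude

*Autonomous unpublished manuscript*

**Abstract:** The schedules of a resource constrained project with $n$ activities can be encoded as solutions of a linear program $A\mathbf z\ge\mathbf p$, $\mathbf z\ge 0$, whose columns are antichains. Damay, Quilliot and Sanlaville proved that the basis solutions which encode schedules are connected by Simplex pivotings. We prove that any two of them are joined, through schedules only, by $O(n\log^* n+n\log(k+1))$ pivotings, where $k$ is the number of non-preemptive activities. If all activities are non-preemptive, $12n$ pivotings suffice. Some instances require $n$. The bounds hold for arbitrary processing times, precedences and resources, and they count degenerate pivotings. As in the original theorem, a pivoting may increase the makespan.

**Keywords:** Scheduling, Resource Constrained Project, Preemption, Simplex Pivoting, Diameter of Polyhedra.

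## 1 Introduction

An instance of the Resource Constrained Project Scheduling Problem (RCPSP) consists of $n$ partially ordered activities which share renewable resources. Those of a prescribed set $I$ must run without interruption, and the others may be preempted at any time.

Mingozzi et al. [8] gave a linear relaxation with one variable for each set of activities that can run together. Only some of its solutions are schedules. The Connexity Theorem of Damay, Quilliot and Sanlaville [2, Theorem 2.4] states that Simplex pivotings lead from any basis solution which is a schedule to any other, through schedules only. This justifies their use of pivoting as a neighbourhood. The same authors study connectivity for a more general problem in [3], and Fouilhoux et al. [5] derive exact algorithms from antichain formulations. The proof in [2] is an extremal argument and gives no bound on the number of pivotings. We know of no later bound for this model.

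General results on polyhedra give limited information. For $I=\emptyset$, two schedules can be joined inside faces with at most $2n$ facets. The bound of Kalai and Kleitman [6], as refined by Liu, Ge and Ye [7], then gives $n^{\frac12\log n+O(1)}$ pivotings. Natura's polynomial bound [9] concerns circuit steps, which need not be pivotings. For non-preemptive projects, the schedules that use one fixed sequence of antichains form a dual network polyhedron. Its diameter is $O(n^2)$ by Borgwardt, Finhold and Hemmecke [1], but this does not cover changes of sequence.

In this paper the Connexity Theorem is strengthened to a diameter bound. The bound is optimal up to a constant factor for non-preemptive projects, up to $O(\log^* n)$ for preemptive ones, and up to $O(\log n)$ in general. From [2] we borrow the perturbation of the processing times and the idea of reaching the sequential schedule by detaching activities at the front. The main new step is to keep many activities in an antichain long enough to complete them. Their constraints then interrupt few of the later moves, and a single pivoting can delete many of them from a column.

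Section 2 states the theorem and gives a way to count pivotings. Section 3 builds the paths, and Section 4 contains some final remarks. A combinatorial lemma is proved in the appendix.

## 2 The graph of admissible bases

### 2.1 Notations and definitions

Let $V=\{1,\dots,n\}$ be the set of activities, $p_j>0$ their processing times, and $I\subseteq V$ the set of non-preemptive activities. A *valid antichain* is a set of activities, pairwise unrelated by precedence, whose total requirements respect the resource capacities. Subsets of valid antichains are valid. We assume that singletons are valid, since otherwise there is no schedule.

Let $A$ be the incidence matrix of the nonempty valid antichains. With its surplus variables $\mathbf x$ written out, the program of [2] is
$$(\mathcal P):\qquad \min\ \mathbf 1\cdot\mathbf z,\qquad A\mathbf z-\mathbf x=\mathbf p,\qquad \mathbf z,\mathbf x\ge 0 .$$

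A sequence of valid antichains is *$I$-candidate* if

- no activity of an antichain is a predecessor of an activity of an earlier antichain;
- it is *$I$-consecutive*: for each $j\in I$, the antichains containing $j$ are consecutive.

Both properties pass to subsequences. A family is $I$-candidate if it can be arranged in such a sequence. The set $\mathcal S_I$ consists of the solutions of $\mathcal P$ whose antichains of positive value form an $I$-candidate family.

A *schedule* is an $I$-candidate sequence with nonnegative durations in which each $j$ receives at least $p_j$ time units. We allow empty and repeated antichains. Deleting the former and adding up the durations of the latter gives an element of $\mathcal S_I$.

A feasible basis of $\mathcal P$ is *admissible* if its antichains form an $I$-candidate family. Every basis solution in $\mathcal S_I$ has an admissible basis, obtained by completing its positive variables with surplus variables. The $n$ singletons form an admissible basis $B_0$. A *pivoting* exchanges one variable of a feasible basis according to the ratio test, with no condition on the objective. Pivotings are reversible.

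Logarithms are to base 2. We write $\log^* n$ for the least positive number of applications of $\log$ that brings $n$ to a value at most 1.

### 2.2 The diameter theorem

**Theorem 2.1 (Diameter Theorem)**

*i) For every instance and every $I$, any two admissible bases of $\mathcal P$ are joined, through admissible bases, by*
$$O\big(n\log^* n+n\log(|I|+1)\big)$$
*pivotings. The implied constant is absolute.*

*ii) If $I=V$, then $12n$ pivotings suffice.*

*iii) For every $n\ge2$ and every $I$, some instance has two nondegenerate admissible bases which cannot be joined by fewer than $n$ pivotings.*

The proof is completed in Section 3.5.

**Remark** Every family of subsets of $V$ that contains the singletons and is closed under taking subsets is a family of valid antichains: take no precedences, and one resource for each minimal non-member. With $I=\emptyset$, the theorem shows that its covering polyhedron $\{\mathbf z\ge0: A\mathbf z\ge\mathbf p\}$ has diameter $O(n\log^* n)$ for every $\mathbf p>0$. An example is fractional colouring, with all nonempty stable sets as columns.

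### 2.3 Counting pivotings

It is enough to bound the distance from an admissible basis $B$ to $B_0$.

The vector $\mathbf p$ lies in the closure of the open cone generated by the columns of $B$. Choose $\tilde{\mathbf p}>0$ in this open cone, with coordinates linearly independent over $\mathbb Q$, and so close to $\mathbf p$ that every basis infeasible for $\mathbf p$ is infeasible for $\tilde{\mathbf p}$. Both $B$ and $B_0$ are admissible for $\tilde{\mathbf p}$. An admissible path between them for $\tilde{\mathbf p}$ is also one for $\mathbf p$, since its bases remain feasible and its pivot elements are unchanged.

We therefore replace $\mathbf p$ by $\tilde{\mathbf p}$. The processing times are now distinct, and the following holds.

**(G)** *If $T\subseteq V$ and $(p_j)_{j\in T}$ is a linear combination of integer vectors, then these vectors span $\mathbb R^T$.*

Indeed, a nonzero rational vector would otherwise be orthogonal to $(p_j)_{j\in T}$.

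The *size* of a solution is its number of positive variables, surplus variables included. By (G), the columns of these variables span $\mathbb R^n$. Hence the size is at least $n$, with equality exactly for basis solutions.

**Definition 1 (deformation)** *A deformation of length $N$ is a continuous path in $\mathcal S_I$, made of $N$ affine pieces, all of whose points have size at most $n+1$.*

**Lemma 2.2 (Deformation Lemma)** *If a deformation of length $N$ joins two basis solutions, then their bases are joined, through admissible bases, by at most $N$ pivotings.*

**Proof.** The support is constant in the interior of a piece and contains the supports of both ends. It consists of at most $n+1$ columns, of rank $n$. So a nonconstant piece lies in one edge of the polyhedron and can meet vertices only at its ends. Two distinct vertices met consecutively by the path are the ends of one edge. They belong to $\mathcal S_I$ and are nondegenerate, so their bases are admissible and differ by one pivoting. ■

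**Lemma 2.3 (Tightening Lemma)** *A deformation of length at most $n$ leads from the solution of $B$ to a basis solution with $\mathbf x=0$.*

**Proof.** Let $B$ have $L$ antichains and $n-L$ surplus variables, and lay its schedule out on $[0,Z]$. For each $j$ with $x_j>0$, let $C_j$ be the first time at which $j$ has received $p_j$ units. As $\tau$ decreases from $Z$ to $0$, stop each such $j$ at time $\max(\tau,C_j)$.

The resulting schedule has at most $L+1+|\{j:C_j>\tau\}|$ antichains and at most $|\{j:C_j<\tau\}|$ positive surplus variables. Its size is thus at most $n+1$. The dependence on $\tau$ is affine between the $L-1$ original inner dates and the $n-L$ dates $C_j$. At $\tau=0$ there are at most $n$ antichains and no surplus. ■

## 3 Building of short pivoting sequences

### 3.1 Locked and released activities

In Sections 3.1 to 3.3, $(a_1,\dots,a_n)$ is an $I$-candidate sequence for the solution given by Lemma 2.3. Its indices are called *positions*. Each $j\in I$ occupies an interval of positions $[\alpha_j,\omega_j]$, of total duration exactly $p_j$. Hence, for $i,j\in I$,
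$$\alpha_i\le\alpha_j\ \text{ and }\ p_i<p_j\quad\Longrightarrow\quad\omega_i<\omega_j. \tag{1}$$

Every antichain used below is a subset of some $a_l$ and is placed at such a position $l$. Antichains are listed by nondecreasing position. Validity and precedence are then automatic, and only $I$-consecutiveness has to be checked.

We maintain a set $T$ of *locked* activities, a set $\Lambda$ of $|T|$ positions, and durations $z_l>0$ for $l\in\Lambda$, such that
$$\sum_{l\in\Lambda:\ j\in a_l}z_l=p_j\qquad(j\in T). \tag{2}$$
The other activities are *released*. Initially $T=V$.

For each $l\in\Lambda$, the schedule contains a *main antichain* $b_l$ of duration $z_l$, with $a_l\cap T\subseteq b_l\subseteq a_l$. Locked activities occur in no other antichain. The other positive variables are called *auxiliary*. Between two moves there will be at most $n-|T|$ of them, so the size will be $n$.

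A released activity $j$ is *isolated* if it occurs only in its singleton, with duration $p_j$. Our aim is to isolate all activities.

**Lemma 3.1 (Shift Lemma)** *For any $j\in T$, the vector $(z_l)_{l\in\Lambda}$ can be moved along a segment, keeping it nonnegative and keeping (2) for $T\setminus\{j\}$, to a vector with exactly $|T|-1$ positive coordinates.*

**Proof.** The $|T|-1$ equations have a line of solutions through the current vector. The nonnegative orthant contains no line, so in one direction some coordinate reaches zero. Stop the first time this happens. By (G), at least $|T|-1$ coordinates are still positive. ■

We call this motion the *shift* for $j$. After it, $j$ is released and one position leaves $\Lambda$. We also use *transfers*. A transfer from $b$ to $b'$ inserts the antichain $b'$ with duration zero, and moves the duration of $b$ to $b'$ at unit rate.

### 3.2 Sweeping algorithm for non-preemptive activities

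Suppose $k=|I|\ge1$. We isolate the activities of $I$ in stages $f=1,\dots,n$, while all other activities stay locked. During stage $f$, the schedule has three consecutive parts:

- a *prefix*, made of the singletons of the isolated activities and of main antichains containing no activity of $I$;
- the *buffer* $O\subseteq a_f\cap I$, at position $f$, whose members are the released activities not yet isolated, called *open*;
- the *remaining* main antichains, at positions at least $f$.

Each open $j$ has a *cut-off* $c_j\le\omega_j$, and belongs to a remaining $b_l$ exactly when $l\le c_j$. Its *deficit* $y_j$ and the duration $w$ of the buffer are
$$y_j=p_j-\sum_{l\text{ remaining},\ l\le c_j}z_l,\qquad w=\max\big(\{0\}\cup\{y_j:j\in O\}\big). \tag{3}$$
This schedule is $I$-consecutive. Either $w=0$ or some open activity has no surplus. So the buffer and the surplus variables of its members account for at most $|O|$ auxiliary variables.

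Stage $f$ *opens* each $j\in I$ with $\alpha_j=f$, then *passes* $b_f$ if $f\in\Lambda$, and finally *closes* each $j\in I$ with $\omega_j=f$. *Trimmings* are inserted by a rule given afterwards. We first show that these four moves are deformations.

**Opening $j$.** Put $c_j=\omega_j$ and perform the shift for $j$. During the shift, compute $w$ from the old set $O$, and replace the buffer by

- $O$ for $w$ units, if $y_j\le0$;
- $O$ for $w-y_j$ units and then $O\cup\{j\}$ for $y_j$ units, if $0\le y_j\le w$;
- $O\cup\{j\}$ for $y_j$ units, if $y_j\ge w$.

The sequence is $I$-consecutive, because $j$ occupies an initial segment of the remaining main antichains. In each case, these antichains and the surplus variables of $O\cup\{j\}$ give at most $|O|+1$ positive variables. The size is therefore at most $n+1$, and it is $n$ at the end of the shift. If then $y_j<w$, extend $j$ backwards over the whole buffer. This takes one piece and at most one extra variable. Finally add $j$ to $O$, so that (3) holds again.

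Along the shift, $y_j$ is affine and starts at zero, and $w-y_j$ is convex. So if $w$ is a maximum of $q$ affine functions, the opening has length at most $q+3$.

**Trimming at $l$.** Let $X$ be a set of open activities whose last main antichain is $b_l$. Transfer from $b_l$ to $b_l\setminus X$, placed just after $b_l$, and then set the cut-offs of $X$ to $l-1$. During the transfer the deficits of $X$ increase at unit rate, and the others are constant. We keep $w$ equal to the maximum of zero and the deficits. There is one extra variable, and the length is at most 2.

**Passing $b_f$.** At this point all activities of $b_f\cap I$ are open. Transfer from $b_f$ to $b_f\setminus O$, placed at the end of the prefix, adjusting $w$ in the same way. Again there is one extra variable, and the length is at most 2.

**Closing $j$.** Here $j$ belongs to no main antichain, so $y_j=p_j$. Let $O'=O\setminus\{j\}$ and let $w'$ be the value of (3) for $O'$. Then $w=\max(w',p_j)$.

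If $w'<p_j$, delay the common start of $O'$ until it has only $w'$ units in the buffer. If $w'>p_j$, delay the start of $j$ until it has only $p_j$ units. During this piece the buffer consists of two antichains, and some member of $O$ has no surplus.

Next, if $w'>0$, translate the interval of $j$ earlier by $w'$, pushing the prefix back as needed. This takes at most two pieces. It uses only the antichains $\{j\}$, $O$ and $O'$, while $j$ and some member of $O'$ have no surplus.

Thus at most $|O|+1$ variables are involved throughout, and the length is at most 3. At the end $j$ is isolated and $O'$ is the buffer.

**The trimming rule.** Its purpose is to keep $q$ small. For $i\ge1$, let $\pi(i)$ be obtained by clearing the lowest nonzero binary digit of $i$, as in Fenwick's trees [4].

If an opening is about to occur, $O\neq\emptyset$ and no phase is running, then a *phase* begins. Its first *record* $r_0$ is an open activity with the largest $\omega_j$. We trim from position $\omega_{r_0}$ downwards so as to delete all open activities from the main antichains, and we set their cut-offs to 0.

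Suppose that an activity opened during the phase is longer than the last record $r_{i-1}$. Just after its opening it becomes the record $r_i$, and trimmings lower its cut-off to
$$c_{r_i}=\omega_{r_{\pi(i)}}.$$
Positions that carry no remaining main antichain require no move. By (1), $\omega_{r_0}<\omega_{r_1}<\cdots$. The phase ends when its last record is closed.

**Lemma 3.2 (Envelope Lemma)** *At every opening, $w$ is the maximum of at most $1+\log k$ affine functions of the nonnegative durations $z_l$.*

**Proof.** This is clear if $O=\emptyset$. Otherwise a phase is running and its last record $r_i$ is open. Consider the chain $i,\pi(i),\pi(\pi(i)),\dots,0$. Since $i<k$, it has at most $\log k$ nonzero terms.

The activities that were open when the phase began, including $r_0$, have constant deficits. Together with the term 0, they contribute one constant function to (3). It suffices to show that every other open $j$ satisfies $y_j\le y_{r_g}$, for all nonnegative durations, for some open record $r_g$ with $g$ in the chain.

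We have $p_j\le p_{r_i}$. Let $g$ be the least index in the chain such that $r_g$ is open and $p_j\le p_{r_g}$.

If $g=0$, or if $r_{\pi(g)}$ has been closed, then $c_{r_g}<f$. In this case $y_j\le p_j\le p_{r_g}=y_{r_g}$.

Otherwise $p_j>p_{r_{\pi(g)}}$, by the choice of $g$. So $j$ was opened after $r_{\pi(g)}$, and (1) gives $\omega_j>\omega_{r_{\pi(g)}}=c_{r_g}$. If $j$ is not a record, then $c_j=\omega_j>c_{r_g}$. If $j=r_h$, then $\pi(g)<h\le g$, which implies $\pi(h)\ge\pi(g)$ and hence $c_j\ge c_{r_g}$. In both cases $j$ is no longer than $r_g$ and belongs to all its main antichains. Therefore $y_j\le y_{r_g}$. ■

**Proposition 3.3** *If $k\ge1$, the sweeping algorithm isolates all activities of $I$ by a deformation of length at most $3n\log k+11n$.*

**Proof.** Consider a phase which begins at stage $f$ and has last record $r_i$. It trims only at positions in $[f,\omega_{r_i}]$, and it ends at stage $\omega_{r_i}$. These intervals are therefore disjoint for different phases.

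A position in $[f,\omega_{r_0}]$ is trimmed at most once. For $h\ge1$, the record $r_h$ causes at most one trimming at each position of $(\omega_{r_{\pi(h)}},\omega_{r_h}]$. These intervals are disjoint when $h$ ranges over integers with the same lowest nonzero binary digit. So each position is trimmed at most $1+\log k$ times.

The openings, trimmings, passings and closings thus have total length at most
$$k(\log k+4)+2n(1+\log k)+2n+3k\le 3n\log k+11n.\qquad ■$$

### 3.3 Shielding algorithm for preemptive activities

From now on the activities of $I$ stay isolated, so $I$-consecutiveness is automatic. We proceed in rounds. At the start of a round, all released activities are isolated.

The singleton of an isolated activity $h$ may be enlarged to a *shield*. This is a subset of some $a_l$, of duration $p_h$, made of $h$ and of released activities shorter than $h$. The latter are called *shielded*. They have positive surplus whatever the durations of the main antichains.

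At most one further released activity $j$ is *current*. If the main antichains and the shields give it less than $p_j$, its singleton supplies the difference. Otherwise its singleton is not used.

Each released activity thus accounts for at most one auxiliary variable: its singleton, its own shield or its surplus. Consequently the following are deformations:

- the shift for a locked activity, which becomes current (length 1);
- a transfer that inserts the current activity in a shield, or deletes it from a shield or from a main antichain (length at most 2, since its singleton and its surplus replace each other at most once);
- a transfer that deletes all shielded activities from one main antichain (length 1).

Let $m=|T|$ at the start of the round. At that time, put $N(j)=\{l\in\Lambda:j\in a_l\}$ and $d_j=|N(j)|$ for $j\in T$. By (2), $d_j\ge1$. We obtain three operations.

- *Isolating* a locked $h$: shift, then delete $h$ from its main antichains. The length is at most $1+2d_h$.
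- *Shielding* a locked $j$: shift, then insert $j$ in a shield. The length is at most 3.
- *Flushing*: delete the shielded activities from all main antichains. Then make them current one at a time and delete them from their shields. The length is at most $m+2m$, and afterwards all released activities are isolated.

A *bunch* is a nonempty subset of $T\cap a_l$ for some $l\in\Lambda$, where $T$ and $\Lambda$ are taken at the start of the round. Its *head* is its longest member. The next lemma is proved in the appendix.

**Lemma 3.4 (Covering Lemma)** *There are disjoint bunches, with union $X$, and a position $\lambda(h)\in N(h)$ for each $h\in X$, such that:*

*i) the sum of $d_h$ over the heads is $O(m\log^* m)$;*

*ii) at least $m/10$ activities $j\in T$ belong to $X$, or belong to $a_{\lambda(h)}$ for some $h\in X$ with $p_h>p_j$.*

**Proposition 3.5** *Once all activities of $I$ are isolated, a deformation of length $O(n\log^* n)$ isolates the others.*

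**Proof.** A round has two steps.

1. For each bunch of Lemma 3.4, isolate its head and put its other members in the shield of the head. When all bunches have been treated, flush. All of $X$ is now isolated.
2. For each $h\in X$, put in the shield of $h$ every activity of $a_{\lambda(h)}$ that is still locked and is shorter than $h$. When all of $X$ has been treated, flush.

A shield only has to be a subset of some $a_l$, so it does not matter whether $l$ has left $\Lambda$ in the meantime.

The round has length $O(m\log^* m)$ and leaves at most $9m/10$ activities locked. Summing this geometric sequence over the rounds gives the result. ■

### 3.4 The non-preemptive case

For $I=V$ the shifts can be avoided. The first half of the next proof is the spanning tree argument of [1, proof of Theorem 1], applied with a single root.

**Proposition 3.6** *If $I=V$, a deformation of length at most $6n$ leads from the solution of $B$ to that of $B_0$.*

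**Proof.** We do not use Lemma 2.3. Let $(a_1,\dots,a_L)$ be a $V$-candidate sequence of the antichains of $B$, in which $j$ occupies the positions $[\alpha_j,\omega_j]$. Describe the solutions on these antichains by dates $t_0\le\dots\le t_L=0$, so that
$$z_l=t_l-t_{l-1},\qquad x_j=t_{\omega_j}-t_{\alpha_j-1}-p_j .$$
Associate the arc $(l-1,l)$ with $z_l$, and the arc $(\alpha_j-1,\omega_j)$ with $x_j$. At a basis solution exactly $L$ of these $n+L$ variables vanish. They determine the dates, so their arcs form a spanning tree of $\{0,\dots,L\}$. Root this tree at $L$, and call a node *final* if its tree path to $L$ is directed towards $L$.

If some node is not final, there is a tree arc $(u,v)$ in which $u$ is final and $v$ is a child of $u$. Increase all dates in the subtree of $v$ until another variable vanishes. This happens because $t_v\le0$, and it is a deformation of length 1.

The subtree contains no final node. So final nodes stay final and never move, and no date ever decreases. The variable of $(u,v)$ therefore stays positive from then on. After at most $n+L$ such moves, all nodes are final. For every $l$ we then have
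$$z_l=0,\quad\text{or}\quad x_j=0\ \text{ for some $j$ with }\alpha_j=l. \tag{4}$$

Fix these values $z_l$, and sweep through $f=1,\dots,L$. At the start of stage $f$ the schedule consists of

- the singletons of the activities with $\omega_j<f$;
- the buffer $O=a_f$, with the least duration $w\ge0$ that completes all its members;
- the antichains $a_{f+1},\dots,a_L$, with their durations $z_l$.

For $f=1$ this follows from (4). Also by (4), for each $l>f$, at most $|\{j:\alpha_j=l\}|$ of the variables $z_l$ and $x_j$ with $\alpha_j=l$ are positive. So the size is $n$.

Close the activities with $\omega_j=f$ as in Section 3.2. That move involves only the buffer and adds at most one variable. Now $O\subseteq a_{f+1}$ if $f<L$. In that case move the duration of the buffer to $a_{f+1}$, in one piece. The members of $O$ keep their surplus values, and the only zero that can be lost in our count is the one given by (4) for $l=f+1$. So the size is at most $n+1$.

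At the end, $a_{f+1}$ has the least duration that completes its members. Indeed, if the duration moved was positive, some member of $O$ has no surplus, and otherwise (4) applies.

The total length is at most $(n+L)+3n+L\le6n$. ■

### 3.5 Global method

**Proof of Theorem 2.1.** For i), apply Lemma 2.3, then Proposition 3.3 if $I\ne\emptyset$, and then Proposition 3.5. This gives a deformation of length $O(n\log^* n+n\log(|I|+1))$ from the solution of $B$ to that of $B_0$. Lemma 2.2 turns it into an admissible path, which is also a path for the unperturbed processing times. Any two admissible bases are then joined through $B_0$.

Statement ii) follows in the same way from Proposition 3.6.

For iii), take $p_j=j$, no precedences, and capacities large enough for $V$ to be valid. The variables $z_V,x_1,\dots,x_{n-1}$ form a nondegenerate admissible basis. It is disjoint from $B_0$, and a pivoting changes only one variable. ■

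## 4 Concluding remarks

Although $\mathcal P$ may have exponentially many columns, its pivoting neighbourhood has diameter almost linear in the number of activities. The worst-case diameter is $\Theta(n)$ for non-preemptive projects. We have not determined whether the factor $\log^* n$ in the preemptive case, or the factor $\log n$ in the mixed case, can be removed.

The paths pass through the sequential schedule, so they do not bound the length of a descent on the makespan. They also use surplus variables in an essential way. The bounds are thus proved for the inequality model in which the Connexity Theorem is stated, and are not claimed for the variant $A\mathbf z=\mathbf p$ used in the appendix of [2].

## Appendix: Proof of the covering lemma

**Proof.** Activity $j$ has *level* $\kappa\ge1$ if $2^{\kappa-1}\le d_j<2^\kappa$. Put
$$\beta_\kappa=\Big\lceil \frac{2^\kappa}{40\kappa^2}\Big\rceil .$$
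The set $X$ starts empty and only grows. For $l\in\Lambda$ let
$$\mu_l=\sum_{h\in X\cap a_l}\frac1{d_h}.$$
Position $l$ is *$\kappa$-rich* if $\mu_l\ge2^{-\kappa}$, and *$\kappa$-poor* otherwise.

Examine the activities of $T$ by decreasing processing time. Let $j$, of level $\kappa$, be the next one.

1. If at least half of the positions of $N(j)$ are $\kappa$-rich, then $j$ is *served*. Otherwise $j$ starts *waiting*.
2. If some $a_l$, $l\in\Lambda$, now contains $\beta_\kappa$ waiting activities of level $\kappa$, choose one such $l$. These activities form a bunch, stop waiting and join $X$.
3. Every waiting activity with more than three quarters of its positions rich for its level is *dropped*, and stops waiting.

By induction, after step 2 each $a_l$ with $l\in\Lambda$ contains fewer than $\beta_\kappa$ waiting activities of any level $\kappa$. Indeed, only the arrival of $j$ can break this property, and any bunch then formed contains $j$. Moreover, just before a bunch is formed, each of its members has at least a quarter of its positions poor for its level.

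*Proof of ii).* Give weight $1/d_j$ to each pair $(j,l)$ with $l\in N(j)$, so that each activity has total weight 1. After step 2, the pairs at a fixed position whose activity is waiting and has level $\kappa$ weigh at most
$$\frac{\beta_\kappa-1}{2^{\kappa-1}}<\frac1{20\kappa^2}. \tag{5}$$
The sum of these bounds over all levels and all $m$ positions is less than $m/10$. Hence fewer than $m/10$ activities are waiting at the end.

For a dropped activity, more than a quarter of its positions became rich for its level while it was waiting. A position becomes $\kappa$-rich at most once, and (5) bounds the weight affected at that moment. So fewer than $4m/10$ activities are dropped. It follows that at least $m/2$ activities are served or belong to $X$.

Now choose each $\lambda(h)$ uniformly in $N(h)$, independently. Let $j$ be a served activity of level $\kappa$, and let $X_j$ be the set $X$ at the time $j$ was examined. All members of $X_j$ are longer than $j$. With the values $\mu_l$ of that time,
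$$\sum_{h\in X_j}\Pr\big[\lambda(h)\in N(j)\big]=\sum_{l\in N(j)}\mu_l\ \ge\ \frac{d_j}2\,2^{-\kappa}\ \ge\ \frac14 .$$
So with probability at least $1-e^{-1/4}>1/5$, we have $j\in a_{\lambda(h)}$ for some $h\in X_j$. The expected number of activities counted in ii) is at least $m/10$, and some choice of $\lambda$ attains this value.

*Proof of i).* When a bunch $Y$ of level $\kappa$ is formed, charge
$$\varphi_l=\frac{|Y\cap a_l|}{\beta_\kappa}\le1$$
to each position $l\in\Lambda$ that was $\kappa$-poor just before. Then
$$\sum_l\varphi_l\ \ge\ \frac1{\beta_\kappa}\sum_{j\in Y}\frac{d_j}4\ \ge\ 2^{\kappa-3}.$$
The head $h$ of $Y$ thus satisfies $d_h\le8\sum_l\varphi_l$. It remains to show that each position receives a total charge $O(\log^* m)$.

The charge $\varphi_l$ comes with an increase of $\mu_l$ of at least $|Y\cap a_l|/2^\kappa\ge\varphi_l/(40\kappa^2)$. Fix $l$ and a range of levels $[u,u')$. A charge from this range is made only when $\mu_l<2^{-u}$. So all these charges except the last add up to at most $40u'^2\,2^{-u}$, and the last is at most 1.

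Use the ranges $[u_i,u_{i+1})$, where $u_0=1$, $u_1=6$, and $u_{i+1}=2^{u_i/2}$ for $i\ge1$. The first range contributes at most 721, and each of the others at most 41. For $i\ge2$ we have $u_i\ge8$, so $u_{i+1}\ge2u_i$ and $u_{i+2}\ge2^{u_i}$. Since all levels are at most $1+\log m$, only $O(\log^* m)$ ranges occur. Summing over the $m$ positions proves i). ■
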